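\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Polynomial Stability of Deep Convolutional Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of one-channel deep convolutional neural networks (DCNNs) rests on factoring a long filter into short ones. The known bounds for the resulting hidden signals grow exponentially with the depth, and it has been open whether this can be avoided. We prove that every normalized filter of length $n$ can be factored, at no extra depth, so that every block of consecutive layers has gain at most $n^{O(1)}$. A power of $n$ is necessary. It follows that DCNNs of depth $L$ running in $O(\log L)$-bit fixed-point arithmetic are strongly universally consistent, and are minimax optimal up to logarithms for H\"older smoothness below $(d+3)/2$. It also follows that every gradient descent schedule whose final iterate is non-expansive on convex quadratics becomes polynomially stable after a permutation of its step sizes.
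\end{abstract}

\section{Introduction}
Deep learning builds complicated maps by composing many simple ones. Such a representation is usable only if the intermediate signals stay moderate and small errors do not explode on their way to the output. We study this requirement for deep convolutional neural networks (DCNNs) with a single channel.

A filter of length $s$ is a real sequence $w$ supported in $\{0,\dots,s\}$. Its expansive (zero-padded) convolution with $v\in\mathbb R^D$ is
$$
(w*v)_j=\sum_{\ell=1}^Dw_{j-\ell}v_\ell,\qquad j=1,\dots,D+s.
$$
With $\sigma(t)=\max\{t,0\}$, an expansive DCNN (eDCNN) of depth $L$ maps $x\in\mathbb R^d$ to $c\cdot h_L(x)$, where $h_0(x)=x$ and
\begin{equation}\label{net}
h_k(x)=\sigma(w_k*h_{k-1}(x)+b_k)\in\mathbb R^{d+ks},\qquad k=1,\dots,L.
\end{equation}
We identify $w$ with the polynomial $\sum_jw_jz^j$, so that convolution becomes multiplication. Zhou \cite{Zhou2020} proved that eDCNNs are universal by writing the inner weights of a shallow network into one filter $W$ of length $n$ and grouping its roots to obtain
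\begin{equation}\label{factor}
W=w_L*\cdots*w_1,\qquad L\leq\lceil n/(s-1)\rceil.
\end{equation}
Large thresholds then keep the first $L-1$ layers in the linear range of $\sigma$.

This construction comes with no bound on the parameters, as Oono and Suzuki \cite{Oono2019} pointed out. Lin, Wang, Wang and Zhou \cite{Lin2021} circumvented the objection. They combined (\ref{factor}) with a pseudo-dimension estimate, which ignores magnitudes, and obtained universal consistency of truncated empirical risk minimization (ERM). Mao, Shi and Zhou \cite{Mao2021} bounded the filters one at a time, which gives exponential bounds for their products. Optimal learning rates have been derived after adding channels \cite{YangFeng2025} or pooling \cite{Lin2023}.

These results leave open whether the factorization (\ref{factor}) can be made stable. Mahler's inequality \cite{Mahler1960} bounds the amplification by $2^n$, and a careless order of the roots does produce exponential growth. The same ordering problem arises for cascaded digital filters \cite{Chan1973} and for the step sizes of gradient descent. There one has heuristics such as the Leja order \cite{Reichel1991} and theorems for special polynomials, notably those of Chebyshev \cite{Lebedev1971,Agarwal2021}. We know of no earlier subexponential bound that holds for every polynomial.

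We settle the problem by proving a polynomial bound for every filter. We then analyze truncated ERM, also studied in \cite{Lin2021}, with the stable factorization and a counting bound, and obtain learning guarantees for eDCNNs in fixed-point arithmetic of logarithmic word length. We also show that a polynomial loss is unavoidable and apply the result to gradient descent.

\section{Polynomial Stability of eDCNN}
Write $\|w\|=\max_{|z|=1}|w(z)|$. This is the norm of convolution by $w$ on $\ell^2(\mathbb Z)$. The size of the $k$-th hidden signal is governed by $w_k*\cdots*w_1$, and an error made in layer $i$ reaches layer $k$ through $w_k*\cdots*w_{i+1}$. Both are covered by the following notion.

\begin{definition}
Filters $w_1,\dots,w_L$ are $\Lambda$-stable if $\|w_k*\cdots*w_{i+1}\|\leq\Lambda$ for all $0\leq i<k\leq L$.
\end{definition}

The next theorem is the main result of the paper.

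\begin{theorem}\label{T1}
There is an absolute constant $C$ with the following property. For $n\geq1$ and $s\geq2$, every filter $W$ of length $n$ with $\|W\|=1$ has a factorization (\ref{factor}) into $(2n)^C$-stable real filters of length $s$. Moreover, $\|w_k\|\leq C^s$ for all $k$.
\end{theorem}

Nothing is assumed about the location, separation or multiplicity of the roots, and the depth is that of \cite{Zhou2020}. Section III shows that the bound is optimal apart from the value of $C$, which we have not tried to optimize. Theorem \ref{T1} is derived from its counterpart on an interval, where $\|\cdot\|_\infty$ denotes the maximum modulus on $[-1,1]$.

\begin{theorem}\label{T2}
There is an absolute constant $C$ such that every complex polynomial $P$ of degree $n\geq1$ is a product $p_1\cdots p_n$ of linear factors satisfying $\|p_j\|_\infty\leq C\|P\|_\infty^{1/n}$ and
$$
\|p_{i+1}\cdots p_k\|_\infty\leq(2n)^C\|P\|_\infty^{(k-i)/n},\qquad 0\leq i<k\leq n.
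$$
\end{theorem}

Both theorems are proved in Appendix A. The closest result known to us is Yulmukhametov's splitting of an entire function into two factors of nearly equal size \cite{Yul1999}. A polynomial loss per splitting, repeated over $\log_2n$ rounds, would give only $n^{O(\log n)}$. Theorem \ref{T2} controls all blocks with a single polynomial loss. It is an existence theorem, and we make no claim about the cost of finding the order.

We turn to learning. Let $\mathcal X$ be the unit ball of $\mathbb R^d$ and $\mathbb G_q=2^{-q}\mathbb Z\cap[-2^q,2^q]$. Denote by $\mathcal H_{L,s,q}$ the set of functions on $\mathcal X$ computed by (\ref{net}) under three restrictions:
\begin{itemize}
\item all parameters belong to $\mathbb G_q$;
\item the output of each hidden neuron is rounded to the nearest point of $\mathbb G_q$, with ties rounded down;
\item thresholds are shared as in \cite{Zhou2020}: for $k<L$, all entries of $b_k$ except the first $s$ and the last $s$ are equal.
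\end{itemize}
For fixed $d$ and $s$, such a network has $O(L)$ parameters of $O(q)$ bits each. We compare it with shallow networks
\begin{equation}\label{shallow}
g(x)=\sum_{i=1}^Nc_i\sigma(a_i\cdot x+t_i),\qquad \|a_i\|_2\leq1,\quad|t_i|\leq1,\quad\sum_i|c_i|\leq V.
\end{equation}

\begin{theorem}\label{T3}
Let $s,L\geq2$, $Nd\leq L(s-1)$, $V\geq1$ and $0<\varepsilon\leq1$. If $q\geq C_1\log(LV/\varepsilon)$, where $C_1$ depends only on $d$ and $s$, then every $g$ of the form (\ref{shallow}) is within $\varepsilon$ of some $h\in\mathcal H_{L,s,q}$, uniformly on $\mathcal X$.
\end{theorem}

Let $D=\{(x_i,y_i)\}_{i=1}^m$ be an i.i.d. sample from a distribution $\rho$ on $\mathcal X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho$. Take $q=\lceil6C_1\log L\rceil$, and let $f_{D,L}$ minimize $\sum_i(f(x_i)-y_i)^2$ over $\mathcal H_{L,s,q}$. Write $\pi_M$ for truncation to $[-M,M]$.

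\begin{theorem}\label{T4}
(i) If $L_m\to\infty$, $M_m\to\infty$ and $M_m^4(L_m\log L_m+\log m)/m\to0$, then $\|\pi_{M_m}f_{D,L_m}-f_\rho\|_{L^2(\rho_X)}\to0$ almost surely whenever $\mathbf Ey^2<\infty$.

(ii) Suppose that $|y|\leq M$ with $M\geq1$, and that $f_\rho$ is the restriction of a function in the unit ball of the H\"older space $C^\alpha(\mathbb R^d)$, where $0<\alpha<(d+3)/2$. For $L\asymp(m/\log^2m)^{d/(2\alpha+d)}$,
$$
\mathbf E\|\pi_Mf_{D,L}-f_\rho\|^2_{L^2(\rho_X)}=O\Big(\big(m^{-1}\log^2m\big)^{2\alpha/(2\alpha+d)}\Big),
$$
uniformly in $\rho$.
\end{theorem}

Appendix B contains the proofs of Theorems \ref{T3} and \ref{T4}. Part (i) admits depth almost linear in $m$, while the condition of \cite{Lin2021} for unrestricted parameters forces $L_m=o(m^{1/3})$. The rate in (ii) is minimax up to the logarithm \cite{Stone1982}. For the same architecture with real parameters, Yang and Zhou \cite{YangZhou2025} obtained $m^{-\alpha/(\alpha+d)}\log^4m$ from the pseudo-dimension bound $O(L^2\log L)$. Our class has pseudo-dimension $O(L\log L)$, and stability shows that it keeps the approximation rate used there. Theorem \ref{T4} makes no statement about ERM over unrestricted parameters.

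\section{Examples}
We illustrate the theorems analytically, with one filter and one application to optimization.

\subsection{A comb filter}
Let $W(z)=(z^n-1)/2$, so that $\|W\|=1$. Suppose that the first layers hold exactly the roots with positive real part. These roots are at distance at least $\sqrt2$ from $-1$, and the others are at distance at least $\sqrt2$ from $1$. Hence $\Lambda^2\geq2^{n/2-1}$, however the factors are scaled. The order therefore matters.

Now take any $\Lambda$-stable factorization of $W$, and let $w_k(1)=0$. Bernstein's inequality $\|w_k'\|\leq s\|w_k\|$ gives
$$
\frac n2=|W'(1)|=|w_k'(1)|\prod_{j<k}|w_j(1)|\prod_{j>k}|w_j(1)|\leq s\Lambda^3.
$$
Together with Theorem \ref{T1}, this shows that for fixed $s$ the best stability constant for filters of length $n$ is $n^{\Theta(1)}$ in the worst case.

\subsection{Step sizes of gradient descent}
Let $F$ be a quadratic with a minimizer $\theta^*$ and Hessian spectrum in $[0,\beta]$. Consider the iteration $\theta_k=\theta_{k-1}-\eta_k\nabla F(\theta_{k-1})+\xi_k$ with errors $\xi_k$. Without errors, $\theta_n$ does not depend on the order of the step sizes.

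\begin{corollary}\label{GD}
Let $\eta_1,\dots,\eta_n$ be nonzero reals with $|\prod_j(1-\eta_j\lambda)|\leq1$ on $[0,\beta]$. After a suitable permutation,
$$
\Big|\prod_{j=i+1}^k(1-\eta_j\lambda)\Big|\leq(2n)^{3C},\qquad 0\leq i<k\leq n,\quad\lambda\in[0,\beta].
$$
\end{corollary}

\begin{IEEEproof}
Apply Theorem \ref{T2} on $[0,\beta]$ to the full product, whose norm and value at $0$ both equal $1$. Order the steps so that $1-\eta_j\lambda=p_j(\lambda)/p_j(0)$. Then $|p_{i+1}\cdots p_k|\leq(2n)^C$ on $[0,\beta]$, and
$|p_{i+1}\cdots p_k(0)|^{-1}=|p_1\cdots p_i(0)|\,|p_{k+1}\cdots p_n(0)|\leq(2n)^{2C}$.
\end{IEEEproof}

In this order the exact iterates stay within $(2n)^{3C}\|\theta_0-\theta^*\|_2$ of $\theta^*$, and the errors move each iterate by at most $(2n)^{3C}\sum_j\|\xi_j\|_2$. Agarwal, Goel and Zhang \cite{Agarwal2021} proved sharper block bounds for the Chebyshev schedule in the order of \cite{Lebedev1971}. Velikanov and Yarotsky \cite{Velikanov2022} used sorted steps to bound the initial blocks $i=0$, which does not control error propagation. Corollary \ref{GD} covers all blocks of every non-expansive schedule.

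\appendix
\subsection{Proofs of Theorems \ref{T1} and \ref{T2}}
The argument has four parts: balanced orderings, a hierarchy of roots, error analysis, and stable factorization. Notation is local to this appendix. The constants in $\lesssim$ and $O(\cdot)$ are absolute.

We seek an order in which each block receives at most its proportional share of $\max_x\sum_a\log|x-a|$, up to $O(\log n)$. The roots are grouped in a tree and the groups are interleaved. Errors from groups far from $x$ cancel at random. Groups near $x$ are harmless unless one cluster keeps most of its roots across many scales. On most such scales the polynomial lies well below its maximum, so the logarithm can be replaced by a simpler majorant.

Until the last part, $n\geq2$, $\delta=n^{-2}$, and $A$ is a set of $n$ labeled points with $\Im a\geq\delta$. We call them roots, and they may coincide. The mean of $f$ over $S\subseteq A$ is $\langle f\rangle_S$.

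\subsubsection{Balanced orderings}
The first lemma follows from Tijdeman's chairman assignment theorem \cite{Tijdeman1980}.

\begin{lemma}\label{L1}
Given positive integers $N_i$ with sum $N$, there is a word of length $N$ in which the letter $i$ occurs $N_i$ times, and its count among the first $k$ letters differs from $kN_i/N$ by less than $1$, for all $i$ and $k$.
\end{lemma}

The second combines a pigeonhole argument in the style of Beck \cite{Beck1981} with Chobanyan's passage from signs to orderings \cite{Chobanyan1994}.

\begin{lemma}\label{L2}
Let $S$ be finite, $v:S\to[-1,1]$, and $\varphi_1,\varphi_2:S\to\{|z|\leq1\}$. Then $S$ can be ordered so that, for every initial segment $S'$, the quantities $e(f)=\sum_{a\in S'}(f(a)-\langle f\rangle_S)$ satisfy
$$
|e(v)|+\sum_{j\geq1}(5/6)^j\big(|e(\varphi_1^j)|+|e(\varphi_2^j)|\big)\lesssim1.
$$
\end{lemma}

\begin{IEEEproof}
List $v$ and then the real and imaginary parts of the successive powers. Center and halve them. This gives one vector in $[-1,1]^{\mathbb N}$ for each element of $S$, and the vectors sum to zero. It suffices to bound their partial sums in the norm $\sum_j(5/6)^{j/5}|y_j|$.

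We first show that any ordering admits signs with bounded signed partial sums. Put $b_i=2^{4i+4}$, $M_i=b_1\cdots b_i=2^{2i^2+6i}$ and $\eta_i=2^{-i}/b_{i+1}$. Stage $i\geq1$ reads vectors with coordinates bounded by $M_{i-1}$ into a buffer. Suppose the buffer holds $b_i$ vectors. Since $2^{b_i}>(2M_i/\eta_i+1)^{2^i}$, two distinct subsets have sums that agree within $\eta_i$ in each of the first $2^i$ coordinates. Output the difference of these sums and remove the vectors occurring in it. The outputs have coordinates bounded by $M_i$ and form the input of stage $i+1$. They are fewer than the inputs, so the process ends.

Signs of the outputs induce signs of the inputs, with unused inputs signed $+$. A signed partial sum of inputs is then a signed partial sum of outputs plus at most $b_i$ signed inputs. Thus a coordinate $j\leq2^i$ of any original signed partial sum is at most
$$
\sum_{i'\leq i}M_{i'}+\sum_{i'>i}b_{i'}\eta_{i'-1}\leq2M_i+1
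$$
in modulus. For the least such $i$ this is $\exp(O(\log^22j))$, so the norm is at most an absolute constant $B$.

Now take an ordering that minimizes the largest norm $E$ of a partial sum, and sign it as above. List the positive vectors in order, followed by the negative ones in reverse order. The new partial sums have norm at most $(E+B)/2$. Hence $E\leq B$.
\end{IEEEproof}

We combine orderings at random, in the spirit of Owen's scrambling \cite{Owen1995}. Consider a tree of nonempty subsets of $A$, with $A$ at the top and single roots as leaves, in which the children of a vertex partition it. Call the internal vertices \emph{nodes}. Give each node $S$ a word in which every child $S'$ occurs $|S'|$ times, and rotate these words cyclically by independent uniform shifts. Order $S$ by replacing the occurrences of each $S'$ by the roots of $S'$ in their own order. This produces an order $a_1,\dots,a_n$ of $A$.

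Fix $k$, let $k_S=|S\cap\{a_1,\dots,a_k\}|$, and set
$$
Y_S(f)=\sum_{S'\text{ child of }S}\Big(k_{S'}-k_S\frac{|S'|}{|S|}\Big)\langle f\rangle_{S'}.
$$
The functional $Y_S$ is linear and vanishes on functions constant on $S$. Telescoping gives
\begin{equation}\label{tele}
\sum_{j\leq k}f(a_j)-\frac kn\sum_{a\in A}f(a)=\sum_SY_S(f).
\end{equation}
The number $k_S$ depends only on the shifts of the proper ancestors of $S$, and the shift at $S$ makes each coefficient in $Y_S$ have mean zero. So, for deterministic $f$, the $Y_S(f)$ are martingale differences when parents are listed before children.

A cyclic segment is a difference of two initial segments of the periodically extended word. If $S$ carries the word of Lemma \ref{L1}, the coefficients in $Y_S$ are therefore at most $2$ in modulus. If $S$ carries the order of Lemma \ref{L2}, the power series of the logarithm gives
\begin{equation}\label{leaf}
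|Y_S(v)|\lesssim1,\qquad|Y_S(\log|1-t\varphi_i|)|\lesssim|t|\quad\text{for }t\in\mathbb C,\ |t|\leq5/6.
\end{equation}

\subsubsection{A hierarchy of roots}
For a real interval $Q$, let
$$
R(Q)=\{a\in A:\Re a\in Q,\ \Im a\leq|Q|\},\qquad n_Q=|R(Q)|.
$$
Let $n(c,t)$ count the roots with $|\Re a-c|\leq t$ and $\Im a\leq t$. We need a subdivision whose cut points avoid clusters.

\begin{lemma}\label{L3}
There is an infinite binary tree of half-open intervals, called pieces, with the following properties. The top piece $Q^\circ$ has its endpoints in $[-5,-4]$ and $[4,5]$. Each piece is split into its two children at a point of its middle third. If $Q'\subseteq Q$ are pieces with $n_{Q'}>n_Q/2$, $c$ is an endpoint of $Q$, and $Q'\subseteq[c-t,c+t]$ with $t\leq|Q|$, then
\begin{equation}\label{cut}
\log^2\frac{|Q|}t\lesssim1+\log\frac{n(c,|Q|)}{n(c,t)}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
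For a closed dyadic interval $I$, let $3I$ be its concentric triple and $A_I=\{a:\Re a\in3I,\ \Im a\leq|I|\}$. For dyadic $J\subset I$ with $|J|=2^{-j}|I|$, let $w$ count the roots of $A_I$ with real part in $3J$. Call $J$ \emph{bad for} $I$ if $j\geq j_0$, $w>2^{-j^2}|A_I|$, and $w$ exceeds the number of roots of $A_I$ on at least one side of $3J$. Here $j_0$ is a constant with $\sum_{j\geq j_0}8j^2(2/3)^{j-1}\leq1/2$.

Fix $I$ and $j$, and take intervals with disjoint triples that are bad because of their right side. Going from right to left, the number of roots of $A_I$ in or to the right of $3J$ more than doubles at each step. There are thus at most $j^2$ of them. Accounting for both sides and for four residue classes of positions, at most $8j^2$ intervals of this length are bad for $I$.

We use a counting argument of the kind in \cite{Rosenfeld2020}. Given a dyadic $I_0$, let $u_i$ count the sequences $I_0\supset\dots\supset I_i$ of successive halves in which no member is bad for an earlier one. Then
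$$
u_i\geq2u_{i-1}-\sum_{j_0\leq j\leq i}8j^2u_{i-j},
$$
and induction gives $u_i\geq\frac32u_{i-1}$. Hence an infinite such sequence exists. Call its limit a good point of $I_0$. Choose the endpoints of $Q^\circ$ as good points of $[-5,-4]$ and $[4,5]$. Split each piece $Q$ at a good point of a dyadic interval of length at least $|Q|/12$ inside its middle third.

To verify (\ref{cut}), take $I$ in the sequence defining $c$ with $|Q|/32<|I|\leq|Q|/16$. If $t>2^{-j_0}|I|$, there is nothing to prove. Otherwise take $J$ in that sequence with $t\leq|J|=2^{-j}|I|<2t$. Then $j\geq j_0$ and $w\geq n(c,t)\geq n_{Q'}$. The roots of $A_I$ beyond $3J$ on the side of $Q$ lie in $R(Q)\setminus R(Q')$, so there are fewer than $w$ of them. As $J$ is not bad for $I$,
$$
n(c,t)\leq w\leq2^{-j^2}|A_I|\leq2^{-j^2}n(c,|Q|),
$$
which implies (\ref{cut}).
\end{IEEEproof}

\emph{Chains.} Certain pieces will be called \emph{heads}, starting with $Q^\circ$ if $n_{Q^\circ}>0$. Let $Q_0$ be a head and $N=n_{Q_0}$. The pieces in $Q_0$ with more than $N/2$ roots form a finite chain $Q_0\supset\dots\supset Q_m$. Their indices are called levels. Let $\zeta$ be the midpoint of $Q_m$ and $\tau=\min\{1,\dist(\zeta,\partial Q_0)\}$.

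Suppose $2|Q_l|<\tau$, and let $c$ be an endpoint of $Q_l$. Apply (\ref{cut}) with $Q=Q_l$, $Q'=Q_m$ and $t=|\zeta-c|+|Q_m|/2\leq2|\zeta-c|$. Here $n(c,|Q_l|)\leq N$ and $n(c,t)>N/2$. So there is an absolute $\gamma\in(0,1/2]$ such that
\begin{equation}\label{interior}
2|Q_l|<\tau\quad\Longrightarrow\quad\dist(\zeta,\partial Q_l)\geq\gamma|Q_l|\ \text{ and }\ |a-\zeta|\geq\gamma|Q_l|\text{ for all }a\notin R(Q_l).
\end{equation}

Define $f_x(a)=\log|x-a|$ for $a\in R(Q^\circ)$, and $f_x(a)=\log|1-x/a|$ for the other roots, which satisfy $|a|\geq4$. Put
$$
U=\max_{x\in[-1,1]}\sum_{a\in A}f_x(a).
$$
For the head $Q_0$, let $H(x)=\sum_{a\notin R(Q_0)}f_x(a)$. Its derivative extends to the holomorphic function
$$
g(z)=\frac12\sum_{a\notin R(Q_0)}\Big(\frac1{z-a}+\frac1{z-\bar a}\Big)=\sum_{j\geq1}g_j(z-\zeta)^{j-1},\qquad|z-\zeta|<\tau.
$$
Set $g_0=N$. For $0<t<\tau$, let $\mu(t)=\max_{j\geq0}|g_j|t^j$ and let $\nu(t)$ be the largest maximizing index. These are the maximal term and the central index of Wiman--Valiron theory \cite{Hayman1974}. The function $\nu$ is nondecreasing, right-continuous, and zero near $0$. Whenever the arguments are below $\tau$,
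\begin{equation}\label{mu}
\mu(t)\geq N,\qquad\mu(t')\geq(t'/t)^{\nu(t)}\mu(t),\qquad\max_{|z-\zeta|\leq t}|g(z)|\leq\mu(2t)/t.
\end{equation}

\emph{Rings.} Let $K\geq60/\gamma$ be a large absolute constant, fixed in the proof of Lemma \ref{L6}. Call a radius \emph{special} if it is at least $\tau$, is a jump of $\nu$, or equals $|Q_m|$, $|\zeta-1|$ or $|\zeta+1|$. Level $l$ is \emph{quiet} if its window $[|Q_l|/K,K|Q_l|]$ contains no special radius. Levels $0$ and $m$ are not quiet.

A maximal run $l_1\leq l<l_2$ of quiet levels defines the \emph{ring} $R(Q_{l_1})\setminus R(Q_{l_2})$, with inner radius $r=\gamma|Q_{l_2}|$. By (\ref{interior}), its roots satisfy $r\leq|a-\zeta|\leq2|Q_{l_1}|$. The union $Z$ of its windows is an interval without special radii, and
\begin{equation}\label{range}
Z\supseteq[3r/(\gamma K),\,K|Q_{l_1}|].
\end{equation}
Different runs of one chain have disjoint intervals $Z$, since otherwise the levels between them would be quiet.

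\emph{The tree.} The \emph{cap} of a piece $Q$ consists of the roots of $R(Q)$ that lie in $R(Q')$ for neither child $Q'$. If $z_Q$ is the midpoint of $Q$ plus $\mathrm i|Q|$, these roots satisfy $\Im a>|Q|/3$ and $|a-z_Q|\leq\frac56|Q|$.

Empty sets are discarded throughout. The children of $A$ are $R(Q^\circ)$ and the \emph{outer set} $A\setminus R(Q^\circ)$. For a head $Q_0$, the children of $R(Q_0)$ are
\begin{itemize}
\item its rings;
\item the cap of $Q_l$, for each non-quiet level $l$;
\item the sets $R(Q')$, where $Q'$ is a child of a non-quiet $Q_l$ and is not in the chain.
\end{itemize}
These pieces $Q'$ are the new heads. Each has at most $N/2$ roots. At most three children belong to any one level.

The nodes $A$ and $R(Q_0)$ carry the words of Lemma \ref{L1}. Rings, caps and the outer set have single roots as children. They are ordered by Lemma \ref{L2} with the following functions, the unlisted ones being zero:
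\begin{align*}
\text{ring:}&\quad v=\frac{\log(|a-\zeta|/r)}{\log(2|Q_{l_1}|/r)},\quad\varphi_1=\frac r{a-\zeta},\quad\varphi_2=\frac{a-\zeta}{2|Q_{l_1}|};\\
\text{cap:}&\quad\varphi_1=\frac{6(a-z_Q)}{5|Q|};\qquad\qquad\text{outer set:}\quad\varphi_1=\frac4a.
\end{align*}

\subsubsection{Error analysis}
All bounds in this part hold for every $k$ and all shifts. Only pieces with $n_Q>0$ are considered. Their lengths lie in $[\delta,10]$.

A piece $Q$ is \emph{near} $x\in\mathbb R$ if $\dist(x,Q)\leq3|Q|$, and \emph{far} otherwise. Ancestors of near pieces are near. Pieces with length in $[t,2t)$ cover each point at most twice. Hence $O(1)$ of them are near $x$, and summing over $O(\log n)$ dyadic values of $t$ gives
\begin{equation}\label{count}
\#\{Q\text{ near }x\}\lesssim\log n,\qquad\sum_{Q\text{ far}}\frac{|Q|^2}{\dist(x,Q)^2}\lesssim\log n.
\end{equation}
For a head $Q'$, let $X(Q')=\sum_{Q\subseteq Q',\,Q\text{ near}}n_Q/n_{Q'}$. The number of roots at least halves from a head to the next, so exchanging the order of summation yields
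\begin{equation}\label{X}
\sum_{\text{heads }Q'}X(Q')\leq2\,\#\{Q\text{ near }x\}\lesssim\log n.
\end{equation}

Let $F$ be defined like $g$, but with the sum over all of $A$. With integration with respect to area, put
$$
\Gamma_x(t)=\delta+\int_{|z-x|\leq t}|F|,\qquad\Phi_x(t)=\log\Gamma_x(t)+\log(1+n(x,t)),
$$
and $\omega_x(Q)=1+\Phi_x(44|Q|)-\Phi_x(|Q|)$. The integral of $|z-a|^{-1}$ over any disc of radius $t$ is at most $2\pi t$. So the nondecreasing function $\Phi_x$ grows by $O(\log n)$ on $[\delta,440]$. Each $t$ lies in $[|Q|,44|Q|]$ for $O(1)$ near pieces, and therefore
\begin{equation}\label{budget}
\sum_{Q\text{ near }x}\omega_x(Q)\lesssim\log n.
\end{equation}
This budget pays for the counting errors along a chain.

\begin{lemma}\label{L4}
Let $Q_0$ be a head, $S=R(Q_0)$ and $D_l=Y_S(\mathbf 1_{R(Q_l)})$. If $Q_J$ is near $x\in\mathbb R$, then
$$
\sum_{l=0}^J(1+|D_l|)\lesssim\sum_{l=0}^J\omega_x(Q_l).
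$$
In particular, taking $x=\zeta$ gives $\sum_{l=0}^m(1+|D_l|)\lesssim\log n$.
\end{lemma}

\begin{IEEEproof}
First let $l\leq J$ and $t=|Q_l|<\tau/K$. We have $|D_l|\leq2\,\#\{\text{children meeting }R(Q_l)\}$. There are at most $\nu(t)+3$ special radii in $(0,t]$, and each lies in $O(1)$ windows. All but $O(1)$ of the windows of levels $l'\geq l$ lie in $(0,t]$. So $O(1+\nu(t))$ of these levels are non-quiet. Rings are separated by non-quiet levels, and it follows that $|D_l|\lesssim1+\nu(t)$.

To bound $\nu(t)$, note that $|F-g|$ has integral at most $2\pi uN$ over a disc of radius $u$. Together with (\ref{mu}) and Cauchy's formula for $g_j$ on the circles of radii between $u$ and $2u$, this gives, for $2u<\tau$,
$$
\int_{|z-\zeta|\leq u}|F|\leq3\pi u\,\mu(2u),\qquad\int_{|z-\zeta|\leq2u}|F|\geq2\pi u\,(\mu(u)-2N).
$$
Since $|x-\zeta|\leq4t$ and $\delta\leq t$, the choices $u=5t$ and $u=20t$ yield
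$$
\Gamma_x(t)\leq50t\mu(10t),\qquad\Gamma_x(44t)\geq40\pi t\mu(10t)(2^{\nu(t)}-2).
$$
Thus $2^{\nu(t)}\leq2+\Gamma_x(44t)/\Gamma_x(t)$, and $|D_l|\lesssim\omega_x(Q_l)$.

The remaining levels are $0,\dots,J'$ for some $J'\leq J$ with $K|Q_{J'}|\geq\tau$. Since $Y_S(1)=0$, counting the children that meet $S\setminus R(Q_l)$ gives $|D_l|\leq6l$. It suffices to bound $J'^2$. Put $t=(K+5)|Q_{J'}|$. If $\tau=1$ or $t>|Q_0|$, then $J'=O(1)$. Otherwise the endpoint $c$ of $Q_0$ closest to $\zeta$ satisfies $Q_{J'}\subseteq[c-t,c+t]$ and $|x-c|\leq t-|Q_{J'}|$. As $n(c,t)\geq1$, (\ref{cut}) gives
$$
J'^2\lesssim1+\log\frac{1+n(x,2|Q_0|)}{1+n(x,|Q_{J'}|)}\leq\sum_{l=0}^{J'}\omega_x(Q_l).
$$
The last step telescopes, using $|Q_{l-1}|\leq3|Q_l|$.
\end{IEEEproof}

From now on $x\in[-1,1]$. Associate the piece $Q$ with the cap of $Q$, the piece $Q_{l_1}$ with a ring, and the head $Q_0$ with $R(Q_0)$. A node is \emph{far} if its piece is far. All other nodes, including $A$ and the outer set, are \emph{near}.

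We say that $x$ \emph{hits} a ring if the ring is near and $|x-\zeta|>r/2$. If a near ring is not hit, then $x\in Q_{l_2}$ by (\ref{interior}), so all its levels are near.

\begin{lemma}\label{L5}
A far node $S$ with piece $Q$ satisfies $|Y_S(f_x)|\lesssim|Q|/\dist(x,Q)$. The sum of $|Y_S(f_x)|$ over the near nodes, omitting the rings hit by $x$ and their parents, is $O(\log n)$.
\end{lemma}

\begin{IEEEproof}
The node $A$ contributes $O(\max|f_x|)=O(\log n)$, and the outer set contributes $O(1)$ by (\ref{leaf}). On a cap, $f_x$ equals a constant plus $\log|1-t\varphi_1|$ with $t=5|Q|/(6(x-z_Q))$. On a far ring, it equals a constant plus $\log|1-t\varphi_2|$ with $t=2|Q_{l_1}|/(x-\zeta)$. On a near ring that is not hit,
$$
f_x=\log|a-\zeta|+\log|1-t\varphi_1|,\qquad t=(x-\zeta)/r,
$$
so the contribution is $O(l_2-l_1)$. Distinct chains share no piece. Hence (\ref{leaf}) and (\ref{count}) settle all these nodes.

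It remains to treat $S=R(Q_0)$. If $Q_l$ is far, then
\begin{equation}\label{farfield}
\big|f_x(a)-\log|x-\zeta|\big|\lesssim|Q_l|/|x-\zeta|,\qquad a\in R(Q_l).
\end{equation}
For a far head, summing (\ref{farfield}) over the children gives the claim.

Let $Q_0$ be near, with no ring hit, and let $J$ be its last near level. Let $l(a)$ be the last level with $a\in R(Q_{l(a)})$, and put $\phi_J(a)=\log|Q_{\min\{l(a),J\}}|$. This function is a constant minus $\sum_{l=1}^J\log(|Q_{l-1}|/|Q_l|)\mathbf 1_{R(Q_l)}$. Thus
\begin{equation}\label{phi}
|Y_S(\phi_J)|\lesssim\sum_{l\leq J}|D_l|.
\end{equation}
We estimate $f_x-\phi_J$ on the children at levels $l\leq J$. It is $O(1)$ on caps, and on rings by (\ref{interior}). For a root $a$ of a new head $Q'$, the smallest near piece $Q$ with $a\in R(Q)$ satisfies $|Q|/3\leq|x-a|\leq5|Q|$. Moreover $3^{-i}|Q_l|\leq|Q|\leq|Q_l|$, where $i$ counts the near pieces $Q''\subseteq Q'$ with $a\in R(Q'')$. So the mean of $f_x-\phi_J$ on $R(Q')$ is $O(1+X(Q'))$.

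If $J<m$, then $|Q_J|\leq|x-\zeta|\leq4|Q_J|$, and we subtract from $f_x-\phi_J$ the bounded constant $\log(|x-\zeta|/|Q_J|)$. By (\ref{farfield}), what remains is $O((2/3)^{l-J})$ on children starting at a level $l>J$. Altogether,
$$
|Y_S(f_x)|\lesssim\sum_{l\leq J}(1+|D_l|)+\sum_{Q'}X(Q'),
$$
where $Q'$ runs over the new heads of this chain. Summing over heads and using Lemma \ref{L4}, (\ref{budget}) and (\ref{X}) finishes the proof.
\end{IEEEproof}

The next lemma handles the rings that are hit.

\begin{lemma}\label{L6}
For every $x\in[-1,1]$ there is $f^*_x:A\to\mathbb R$, independent of $k$ and of the shifts, such that
$$
f_x^*\geq f_x,\qquad\sum_{a\in A}f_x^*(a)\leq U,\qquad\sum_{S\text{ near}}|Y_S(f^*_x)|\lesssim\log n,
$$
and $|Y_S(f_x^*)|\lesssim|Q|/\dist(x,Q)$ for each far node $S$ with piece $Q$.
\end{lemma}

\begin{IEEEproof}
If no ring is hit, take $f_x^*=f_x$. For a ring that is hit, $t:=|x-\zeta|$ lies in $(r/2,4|Q_{l_1}|]\subset Z$. So each chain has at most one such ring, and its head contains $x$. Choose the largest of these heads, $Q_0$, and its ring.

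Fix an absolute integer $b$ with $\gamma(3/2)^b>4$, and require $K>2\cdot3^b$. Since $|Q_0|>K|Q_{l_1}|$, the level $p=l_1-b$ exists. Also $2|Q_p|<\tau$, so (\ref{interior}) gives $x\in Q_p$. The windows of the levels $p,\dots,l_1-1$ meet $Z$, so these levels are not quiet. Any other ring hit by $x$ belongs to a smaller head containing $x$, and hence lies in $R(Q_p)$.

We set $f_x^*=f_x$ outside $R(Q_p)$. In both cases below we use the following fact. If $I\subset[x-2\lambda,x+2\lambda]$ is an interval of length $\lambda$, then
$$
\frac1\lambda\int_I\log|y-a|\,dy\geq\log\max\{|x-a|,\lambda\}-3.
$$
Indeed, the left side is always at least $\log(\lambda/2)-1$, and $|y-a|\geq|x-a|/3$ when $|x-a|\geq3\lambda$. If also $I\subset[-1,1]$, it follows that
\begin{equation}\label{average}
U\geq\min_IH+\sum_{a\in R(Q_0)}\log\max\{|x-a|,\lambda\}-3N.
\end{equation}
The central index has a constant value $\nu$ on $Z$.

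\emph{Case $\nu=0$.} Put $f_x^*=\log(2|Q_p|)$ on $R(Q_p)$, which majorizes $f_x$. Let $\lambda=K|Q_{l_1}|/4<1/4$, and let $I\subset[-1,1]$ have length $\lambda$ and endpoint $x$. Since $\mu(4\lambda)=N$, (\ref{mu}) gives $|g|\leq N/(2\lambda)$ on $I$. Thus $\min_IH\geq H(x)-N/2$. As $n_{Q_p}>N/2$, for large $K$ the bound (\ref{average}) yields
$$
U-\sum_{a\in A}f_x^*(a)\geq\frac N2\Big(\log\frac K{8\cdot3^b}-7\Big)\geq0.
$$

\emph{Case $\nu\geq1$.} Define $\psi$ to be $\log|Q_{l_1}|$ on $R(Q_p)\setminus R(Q_{l_1})$, $\log|a-\zeta|$ on the ring, and $\log r$ on $R(Q_{l_2})$. By (\ref{interior}), $\psi(a)$ differs from $\log\max\{|a-\zeta|,r\}$ by at most a constant $C_0$ that depends only on $\gamma$ and $b$. On $R(Q_p)$ put
$$
f_x^*=\psi+\kappa,\qquad\kappa=\log(1+t/r)+C_0.
$$
The triangle inequality and $r<2t$ give
\begin{equation}\label{sandwich}
f_x(a)\leq f_x^*(a)\leq\log\max\{|x-a|,t/4\}+\log(1+t/r)+2C_0+\log8.
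\end{equation}

Let $y$ be real with $|y-x|\leq t/2$, and let $u=|y-\zeta|$. By (\ref{range}), $[u/5,5u]\subset Z$. This has two consequences. First, $y\neq\pm1$, so $[x-t/2,x+t/2]\subset[-1,1]$. Second, $|g_j|u^j\leq5^{-|j-\nu|}\mu(u)$ for all $j$. Applying (\ref{mu}) at the radius $3r/(\gamma K)$, we obtain
$$
|g(y)|\geq\frac{\mu(u)}{2u}\geq\frac{\gamma KN}{6r}.
$$
So $H$ is monotone on $[x-t/2,x+t/2]$. Let $I$ be the subinterval of length $\lambda=t/4$ at the end where $H$ is largest. Then $\min_IH\geq H(x)+\gamma KNt/(24r)$. By (\ref{average}) and (\ref{sandwich}),
$$
U-\sum_{a\in A}f_x^*(a)\geq N\Big(\frac{\gamma K}{24}\frac tr-\log\Big(1+\frac tr\Big)-2C_0-6\Big).
$$
This is nonnegative for large $K$, because $t/r>1/2$. The constants $\gamma$, $b$ and $C_0$ do not depend on $K$, so we can now fix $K$.

It remains to bound $Y_S(f_x^*)$. There are four kinds of nodes.

\emph{Nodes disjoint from $R(Q_p)$.} Here $f_x^*=f_x$, and Lemma \ref{L5} applies.

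\emph{Nodes contained in $R(Q_p)$.} The function $f_x^*$ is constant on each of them, except on the chosen ring when $\nu\geq1$. That ring is near, and by (\ref{leaf}) it contributes $O(l_2-l_1)=O(\log n)$.

\emph{Proper ancestors $S$ of $R(Q_0)$.} These are near and have no ring hit by $x$, so Lemma \ref{L5} controls $Y_S(f_x)$. We have $|f_x^*-f_x|\lesssim\log n$. Hence $|Y_S(f_x^*-f_x)|\lesssim(N/|S'|)\log n$, where $S'$ is the child containing $R(Q_0)$. The ratios $N/|S'|$ sum to at most $2$.

\emph{The node $S=R(Q_0)$.} Take $(J,\kappa)=(p,0)$ if $\nu=0$, and $J=l_2$ otherwise. The function $f_x^*-\phi_J-\kappa\mathbf 1_{R(Q_p)}$ is a bounded constant on $R(Q_J)$. On the other $O(J)$ children its mean is $O(1)$, or $O(1+X(Q'))$ for a new head $Q'$. This follows from the proof of Lemma \ref{L5} at levels less than $p$, and from the definition of $\psi$ at the others. With (\ref{phi}),
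$$
|Y_S(f_x^*)|\lesssim\sum_{l\leq m}(1+|D_l|)+\sum_{Q'}X(Q')+\kappa|D_p|.
$$
Only $O(1)$ children meet $R(Q_p)\setminus R(Q_{l_2})$, so $|D_p-D_l|\lesssim1$ for $l_1\leq l<l_2$. Since $\kappa\lesssim l_2-l_1$, the last term is at most a constant times the first. Lemma \ref{L4} and (\ref{X}) bound the total by $O(\log n)$.
\end{IEEEproof}

\subsubsection{Stable factorization}
We now assemble the estimates.

\begin{IEEEproof}[Proof of Theorem \ref{T2}]
The case $n=1$ is trivial. Write $P(z)=c_0\prod_j(z-z_j)$, and let $A$ consist of the points $a_j=\Re z_j+\mathrm i(|\Im z_j|+\delta)$. For real $x$ we have $|x-z_j|\leq|x-a_j|$. The polynomial $\widetilde P(z)=c_0\prod_j(z-a_j+\mathrm i\delta)$ has the same modulus as $P$ on $\mathbb R$. Markov's inequality $\|p'\|_\infty\leq n^2\|p\|_\infty$ for degree at most $n$, inserted in Taylor's formula, gives
\begin{equation}\label{lift}
|c_0|\prod_j|x-a_j|=|\widetilde P(x-\mathrm i\delta)|\leq e\|P\|_\infty,\qquad x\in[-1,1].
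\end{equation}

Fix $x$ and $k$. By Lemma \ref{L6} and (\ref{count}), the terms $Y_S(f_x^*)$ of the far nodes have deterministic bounds whose squares sum to $O(\log n)$. Azuma's inequality therefore gives, for an absolute $c>0$,
$$
\mathbf P\Big\{\Big|\sum_{S\text{ far}}Y_S(f_x^*)\Big|>T\log n\Big\}\leq2n^{-cT^2}.
$$
Take a large constant $T$ and a union bound over $0\leq k\leq n$ and the grid $n^{-2}\mathbb Z\cap[-1,1]$. Adding the near nodes, we find shifts for which (\ref{tele}) with $f=f_x^*$ is $O(\log n)$ for all these $k$ and $x$. Relabel the roots in the resulting order. At all grid points,
\begin{equation}\label{share}
\sum_{j=i+1}^kf_x(a_j)\leq\sum_{j=i+1}^kf^*_x(a_j)\leq\frac{k-i}nU+O(\log n).
\end{equation}

Let $\lambda_j=1$ if $a_j\in R(Q^\circ)$, and $\lambda_j=|a_j|$ otherwise. Set $p_j(z)=c_1(z-z_j)/\lambda_j$, where $c_1^n=c_0\prod_j\lambda_j$. Then $P=\prod_jp_j$ and $|p_j(x)|\leq|c_1|e^{f_x(a_j)}$, while (\ref{lift}) says that $|c_1|^ne^U\leq e\|P\|_\infty$. So (\ref{share}) proves the block bound on the grid. Markov's inequality extends it to $[-1,1]$ at the cost of a factor $2$.

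Finally, the average of $f_x(a)$ over $x\in[-1,1]$ is at least $-1$, so $U\geq-n$. Since $f_x\leq\log12$, we get $\|p_j\|_\infty\leq12e^2\|P\|_\infty^{1/n}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T1}]
It suffices to find real factors of degree at most two, with norms $O(1)$ and block norms $(2n)^{O(1)}$. Consecutive factors can then be merged greedily into filters of degree $s-1$ or $s$, except possibly the last. This gives the stated depth and the bound $C^s$.

Factors $z$ have modulus one and can be set aside. Let $n$ now be the remaining degree, which we may assume is at least $2$. On $|z|=1$ we can write $|W(z)|=c\prod_\alpha|1-\alpha z|$ with $c>0$. Here a root $z_0$ contributes $\alpha=1/z_0$ if $|z_0|\geq1$, and $\alpha=\bar z_0$ otherwise. Pair the non-real $\alpha$ with their conjugates, and pair the real $\alpha$ consecutively in increasing order. Then
$$
W=c\,q_0q_1\cdots q_{n'},\qquad n'=\lfloor n/2\rfloor,
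$$
where $q_0$ is real of degree at most one with $\|q_0\|\leq2$. Each other $q_j$ is a real quadratic of modulus $|1-\alpha_jz||1-\alpha_j'z|$ on the circle.

Let $\lambda=1-1/n$ and $r_j(x)=1+\lambda^2\alpha_j^2-2\lambda\alpha_jx$. For $z=e^{\mathrm i\theta}$ we use three facts:
\begin{itemize}
\item $|r_j(\cos\theta)|=|1-\lambda\alpha_jz||1-\lambda\bar\alpha_jz|$;
\item $|1-\alpha z|\leq\lambda^{-1/2}|1-\lambda\alpha z|$ for $|\alpha|\leq1$, and $\lambda^{-n/2}\leq2$;
\item $t\mapsto\log|1-tz|$ is unimodal on $[-\lambda,\lambda]$ with values in $[-\log n,\log2]$, so its total variation is at most $2\log(2n)$.
\end{itemize}
By the last fact, replacing $\lambda\alpha'_j$ by $\lambda\alpha_j$ in any set of real pairs changes the product by a factor at most $(2n)^2$. Consequently, for every $I\subseteq\{1,\dots,n'\}$,
$$
\prod_{j\in I}|q_j(z)|\leq2(2n)^2\prod_{j\in I}|r_j(\cos\theta)|,\qquad c\prod_{j=1}^{n'}|r_j(\cos\theta)|\leq(2n)^3|W^\circ(\lambda z)|\leq(2n)^3.
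$$
Here $W^\circ(z)=c\prod_\alpha(1-\alpha z)$, and the last step is the maximum principle.

Apply Theorem \ref{T2} to $c\prod_jr_j$. It gives an order and constants $c_j>0$ with product $c$ such that $\|c_jr_j\|_\infty\lesssim(2n)^{3/n'}\lesssim1$ and all blocks of the $c_jr_j$ have norm $(2n)^{O(1)}$. The first fact and the maximum principle give $\|r_j\|_\infty\geq1$, so $c_j\lesssim1$. The factors $q_0,c_1q_1,\dots,c_{n'}q_{n'}$, in this order, have the required properties.
\end{IEEEproof}

\subsection{Proofs of Theorems \ref{T3} and \ref{T4}}
\subsubsection{Fixed-point approximation}
We use the construction of \cite{Zhou2020} with the filters of Theorem \ref{T1}.

\begin{IEEEproof}[Proof of Theorem \ref{T3}]
Each requirement on $q$ below holds if $C_1$ is large. Define $W_{id-\ell}=(a_i)_\ell$ for $1\leq i\leq N$ and $1\leq\ell\leq d$. Then $(W*x)_{id}=a_i\cdot x$, the length of $W$ is at most $L(s-1)$, and $\|W\|\leq Ls$. Apply Theorem \ref{T1} to $W/\|W\|$, rescale the first filter, and append identity filters. This gives $L$ filters that are $\Lambda$-stable with $\Lambda=(2Ls)^{C+1}$. If $W=0$, use zero filters.

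Round the filters to $\widetilde w_k$ with entries in $\mathbb G_q$. Each changes in norm by at most $\eta=(s+1)2^{-q}$. Expanding a block in the perturbations shows that it changes by at most
$$
\sum_{j\geq1}\binom Lj\eta^j\Lambda^{j+1}\leq2L\eta\Lambda^2\leq1.
$$
In particular, the rounded filters are $2\Lambda$-stable.

Let $B=\lceil2\Lambda\rceil+1$, and let $\mathbf 1$ denote an all-one vector of the appropriate size. Set
$$
b_1=B\mathbf 1,\qquad b_k=B\mathbf 1-\widetilde w_k*(B\mathbf 1)\quad(1<k<L),\qquad b_L=\widetilde t-\widetilde w_L*(B\mathbf 1).
$$
Here $\widetilde t$ has the rounded $t_i$ at position $id$ and zeros elsewhere. These thresholds are shared as required, and they lie in $\mathbb G_q$ because $B$ is an integer.

Let $\xi_j$ be the rounding error of the outputs of layer $j$. By induction, the input to $\sigma$ in layer $k<L$ is
$$
B\mathbf 1+\widetilde w_k*\cdots*\widetilde w_1*x+\sum_{j<k}\widetilde w_k*\cdots*\widetilde w_{j+1}*\xi_j.
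$$
Indeed, the second term has Euclidean norm at most $2\Lambda$, and the sum has norm at most $2\Lambda L\sqrt{d+Ls}\,2^{-q}\leq1$. So all entries lie in $[0,2B]\subset[0,2^q]$. Thus $\sigma$ acts as the identity, and the entries of $\xi_k$ are at most $2^{-q}$ in modulus.

In the last layer, neuron $id$ therefore differs from $\sigma(a_i\cdot x+t_i)$ by at most $2^{-q}$ times a polynomial in $L,s,d$. Put the rounded $c_i$ at position $id$ of the output vector and zeros elsewhere. The total error is at most $V2^{-q}$ times such a polynomial, which is at most $\varepsilon$.
\end{IEEEproof}

\subsubsection{Consistency and rates}
We quote two results. The first is from \cite[Theorems 10.2 and 11.5]{Gyorfi2002}.

\begin{lemma}\label{L7}
Let $f_D$ be a least squares estimator over a class $\mathcal F_m$.

(a) Assume $\mathbf Ey^2<\infty$, $M_m\to\infty$, and
$\inf\{\|f-f_\rho\|_{L^2(\rho_X)}:f\in\mathcal F_m,\ \sup|f|\leq M_m\}\to0$.
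Assume also that, for each $T>0$, the empirical mean of $(\pi_{M_m}f(x)-\pi_Ty)^2$ minus its expectation tends to zero almost surely, uniformly over $f\in\mathcal F_m$. Then $\|\pi_{M_m}f_D-f_\rho\|_{L^2(\rho_X)}\to0$ almost surely.

(b) If $|y|\leq M$ with $M\geq1$, and $m\geq2$, then
$$
\mathbf E\|\pi_Mf_D-f_\rho\|^2_{L^2(\rho_X)}\leq C_M\frac{(1+\operatorname{Pdim}\mathcal F_m)\log m}m+2\inf_{f\in\mathcal F_m}\|f-f_\rho\|^2_{L^2(\rho_X)}.
$$
\end{lemma}

The second is due to Yang and Zhou \cite{YangZhou2025}.

\begin{lemma}\label{L8}
Let $0<\alpha<(d+3)/2$. Each function in the unit ball of $C^\alpha(\mathbb R^d)$ is within $cN^{-\alpha/d}$, uniformly on $\mathcal X$, of a network (\ref{shallow}) with $V\leq cN^{(d+3-2\alpha)/(2d)}$. The constant $c$ depends only on $d$ and $\alpha$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{T4}]
Write $\mathcal H=\mathcal H_{L,s,q}$. Counting parameters gives
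$$
\operatorname{Pdim}\mathcal H\leq\log_2|\mathcal H|=O(L\log L).
$$
By Theorem \ref{T3} and the choice of $q$, the class $\mathcal H$ approximates within $L^{-2}$ every network (\ref{shallow}) with $N\leq L/d$ and $V\leq L^3$.

(i) Shallow ReLU networks are dense in $C(\mathcal X)$ \cite{Leshno1993}, hence in $L^2(\rho_X)$. Each is bounded on $\mathcal X$ and, by homogeneity, has the form (\ref{shallow}) for some $N$ and $V$. This gives the approximation condition in Lemma \ref{L7}(a). Once $M_m\geq T$, Hoeffding's inequality bounds the probability of a uniform deviation larger than $\varepsilon$ by $2|\mathcal H|\exp(-m\varepsilon^2/(8M_m^4))$. The hypothesis makes this summable in $m$, and the Borel--Cantelli lemma gives the remaining condition.

(ii) Apply Lemma \ref{L8} with $N=\lfloor L/d\rfloor$. For large $L$ we have $V\leq cN^2\leq L^3$. Since $\alpha/d<2$, the approximation error of $\mathcal H$ is $O(L^{-\alpha/d})$. Lemma \ref{L7}(b) now bounds the risk by
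$$
O\big(m^{-1}L\log L\log m+L^{-2\alpha/d}\big),
$$
and the stated depth balances the two terms.
\end{IEEEproof}

\end{document}
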